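# Averaging the Codebooks: Compressed Training that Reaches the Loss of the Optimal Codebook

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Compositional Embeddings (CCE), due to Tsang and Ahle, compress an embedding table while it is being trained. Their convergence theorem for least squares covers only a dense variant, which never clusters and stores the whole table. We prove a stronger theorem for an algorithm whose table is always an average of a bounded number of clustered tables. For every data matrix of full column rank, it reaches the loss of the optimal codebook at an exponential rate. The iteration count is proportional to the square root of a tail condition number, a rate previously known for uncompressed solvers. We also give a version that needs no exact K-means, and show that the original sparse CCE can stall for exponentially many iterations.

## 1 Introduction

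An embedding table holds a vector of length $d_2$ for each of $d_1$ IDs. Clustering replaces these vectors by $r$ codewords and one pointer per ID. To save memory during training, one must find the clusters without ever holding the full table.

Tsang and Ahle [1] proposed CCE for this task and analyzed it on the loss $L(T)=\|XT-Y\|_F^2$, where $X\in\mathbb R^{n\times d_1}$ and $Y\in\mathbb R^{n\times d_2}$. Let $T^*$ minimize $L$, and let $\sigma_1\ge\dots\ge\sigma_{d_1}>0$ be the singular values of $X$. Their main theorem says that Dense CCE, with $k$ new Gaussian columns per iteration, satisfies

$$\mathbb E\,L(T_i)\le(1-\rho)^{ik}\|XT^*\|_F^2+L(T^*),\qquad \rho=\sigma_{d_1}^2/\|X\|_F^2. \tag{1}$$

Dense CCE stores all $d_1d_2$ entries of $T_i$. Sparse CCE, the version that clusters, has no guarantee in [1]. Later work has improved the rate in (1), again with dense iterates.

We obtain the improved rate with compressed iterates. For $1\le k<d_1$, define the tail condition number

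$$\bar\kappa=\frac1{d_1-k}\sum_{j>k}\frac{\sigma_j^2}{\sigma_{d_1}^2}\;\le\;\frac1{d_1\rho}.$$

Our algorithm trains $O(k)$ rows per iteration and stores $O(\bar\kappa)$ pointers per ID on average. For every table $Z$ with at most $r$ distinct rows, its output $\hat T_i$ satisfies

$$\mathbb E\,L(\hat T_i)\le\frac32\Big(1-\frac{ck}{d_1\sqrt{\bar\kappa}}\Big)^{i}\|XT^*\|_F^2+L(Z), \tag{2}$$

where $c>0$ is an absolute constant. If $r\ge k$, we may also take $Z=T^*$. This gives the conclusion of (1) with $k\rho\le k/(d_1\bar\kappa)$ replaced by $ck/(d_1\sqrt{\bar\kappa})$.

*Where is the difficulty?* Clustered tables form a nonconvex set, and K-means measures distance in a different metric from the loss. A short training step is usually undone by the next clustering. Momentum makes this worse, since it amplifies rounding errors. We therefore keep several clustered tables, use their average, and penalize their variance. The penalty pays for the rounding errors.

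Our contributions are as follows.

- We give two algorithms that reach the loss of the optimal codebook, in memory that does not grow with the accuracy (Theorem 3.1). The accelerated one gives (2) (Corollary 3.2).
- These algorithms call exact K-means. A polynomial-time replacement keeps the rate and loses a factor $1+\varepsilon$ in the excess loss, at a higher cost in memory (Theorem 4.1).
- We show that no bound like (2) holds for Sparse CCE as stated in [1]. We also show that an overhead linear in the condition number is unavoidable for methods that use only a general nearest-point oracle (Appendix A).

## 2 Background and Related Work

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. We scale $X$ and $Y$ so that $\sigma_{d_1}=1$, and put $K=\sigma_1^2$. The excess loss is $\mathcal E(T)=L(T)-L(T^*)=\|X(T-T^*)\|^2$. Arithmetic is exact.

### 2.1 Embedding Tables as Mixtures

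An *$r$-table* is a matrix with at most $r$ distinct rows. We write $\mathrm{kmeans}(U)$ for an $r$-table nearest to $U$.

A *mixture* $\pi$ is a finitely supported probability distribution on tables. It represents its mean $V$, and its variance is $\mathbb E_{Z\sim\pi}\|Z-V\|^2$. The point mass at $Z$ is written $[Z]$. A mixture of $s$ $r$-tables has the form $V=HM$ used in [1], with $sr$ rows in $M$ and $s$ nonzeros in each row of $H$. Such representations are familiar from additive quantization [2].

**Sketch-and-project** [3] includes the update analyzed in the proof of (1). Dereziński and Rebrova [4] showed that its rate is governed by the tail of the spectrum. With momentum [5, 6], the bound has been reduced to $\tilde O((d_1/k)\sqrt{\bar\kappa}\log(1/\varepsilon))$ iterations on blocks of size $\tilde O(k)$. These methods keep dense iterates. We claim no novelty for this rate without compression.

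**Projected gradient descent with K-means** was studied by Roulet, Fogel, d'Aspremont and Bach [7]. They recover a planted clustered vector up to the noise level, under a condition of restricted isometry type. We need neither a planted solution nor such a condition.

**Hard thresholding** matches the best $r$-sparse vector by using more nonzeros: $O(K^2r)$ in [8], and $O(Kr)$ with the modifications in [9, 10]. These results take $O(K\log(1/\varepsilon))$ gradient steps and use the structure of sparsity. Our inequality (3) is modeled on the relative concavity of Liu and Barber [9].

**Frank–Wolfe methods with a nearest-point step** [11, 12] are the closest general technique. The argument of [11], applied to $r$-tables, would use $O(K\log(1/\varepsilon))$ full gradients and as many tables. With full gradients, we use $O(\sqrt K\log(1/\varepsilon))$ gradients and $O(K)$ tables.

**Q-aggregation**, by Dai, Rigollet and Zhang [13], is the source of the variance penalty and of the greedy estimate (9). Running a greedy method inside an accelerated one follows Lan and Zhou [14].

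**Accelerated coordinate descent** [15, 16] supplies our momentum scheme and sampling probabilities. Solving exactly for a few coordinates to remove large singular values appears in Lok and Rebrova [17]. The main new step here is to carry momentum by copying clustered tables within a population of fixed size.

## 3 Plain and Accelerated Averaging

A *layout* is a partition of the IDs into a private set $J$, possibly empty, and blocks $B_1,\dots,B_p$. Each private ID has its own row. These rows are always set to their least squares values given the other rows. Let $P_J$ project onto the span of the columns of $X$ indexed by $J$, and put

$$\kappa_b=\|(I-P_J)X_{B_b}\|_2^2\in[1,K],\qquad G_b(T)=X_{B_b}^\top(Y-XT).$$

A subscript $b$ on a table denotes its rows in $B_b$.

The first algorithm calls K-means once per iteration.

> **Algorithm 1: Plain Averaging.**
> Put $s_b=\lceil3\kappa_b\rceil$ and $\gamma_b=(s_b-\kappa_b)/(s_b-1)$. Block $b$ holds $r$-tables $W_{b,1},\dots,W_{b,s_b}$, initially zero, and $T_b$ is their average. Repeat:
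>
> 1. Pick a pair $(b,\ell)$ uniformly among all $m=\sum_bs_b$ pairs.
> 2. Set $W_{b,\ell}\leftarrow\mathrm{kmeans}\big(\gamma_bT_b+(1-\gamma_b)W_{b,\ell}+G_b(T)\big)$.

The second algorithm uses a routine $\mathrm{Encode}(U,\zeta)$, given in Section 4. It calls K-means $O(\zeta^{-2})$ times and returns a mixture of the answers.

> **Algorithm 2: Accelerated Averaging.**
> Put
> $$\alpha_b=\frac1{2\sqrt{\kappa_b}},\quad c_b=\frac{\sqrt{\kappa_b}}2,\quad \zeta_b=\frac1{2(c_b+1)},\quad s_b=\lceil36\kappa_b\rceil,\quad \theta=\frac1{2\sum_b\sqrt{\kappa_b}}.$$
> Block $b$ holds tables $W_{b,1},\dots,W_{b,s_b}$ with average $W_b$, and a mixture $\pi_b$ with mean $V_b$. All tables start at zero, and $T_b=(1-\alpha_b)W_b+\alpha_bV_b$. Repeat:
>
> 1. Independently for every pair $(b,\ell)$, with probability $\theta$, overwrite $W_{b,\ell}$ by a fresh sample from $\pi_b$. Call the resulting table $T'$.
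> 2. Pick one block $b$, with probability $\theta/\alpha_b$.
> 3. Set $U_b=\big(c_bV_b+T'_b+G_b(T')\big)/(c_b+1)$ and $\pi_b\leftarrow\mathrm{Encode}(U_b,\zeta_b)$.

After $i$ iterations, each algorithm outputs the table $\hat T_i$ of smallest loss among its iterates $T_0,\dots,T_i$. Keeping this snapshot doubles the memory. The following theorem is proved in Appendix B.

**Theorem 3.1.** *Fix any layout, and let $Z$ be any table whose restriction to each block is an $r$-table. Then Algorithm 2 satisfies*

$$\mathbb E\,L(\hat T_i)\le\tfrac32\,(1-\theta/2)^i\,\|XT^*\|^2+L(Z),$$

*and Algorithm 1 satisfies*

$$\mathbb E\,L(\hat T_i)\le\big(1-\tfrac1{2m}\big)^i\,\|XT^*\|^2+L(Z).$$

*At all times, both algorithms store $O(\kappa_b)$ $r$-tables for block $b$.*

A suitable layout, constructed in Appendix C, gives the bound from the introduction.

**Corollary 3.2.** *For every $1\le k<d_1$, a layout with $|J|=O(k)$ and all $|B_b|\le k$ can be computed from $X$ in polynomial time, such that Algorithm 2 satisfies (2) for every $Z$ as in Theorem 3.1. The algorithm stores $O(d_1\bar\kappa)$ pointers and*

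$$O\Big(k+r\bar\kappa\,\frac{d_1}k\log\frac{2d_1}k\Big)$$

*vectors of length $d_2$.*

For example, take $\bar\kappa=O(1)$ and $k\approx\sqrt{rd_1}$. Then training uses $\tilde O(\sqrt{rd_1})$ vectors and $O(1)$ pointers per ID on average, however large the top $k$ singular values are.

| Method | Iterations to halve the error term | Stored table | Benchmark |
|---|---|---|---|
| Dense CCE [1] | $O(1/(k\rho))$, where $1/\rho\ge d_1\bar\kappa$ | dense | $T^*$ |
| Sparse CCE [1] | can be $e^{\Omega(d_1)}$ (Proposition A.1) | compressed | optimal codebook |
| Accelerated block methods [6] | $\tilde O((d_1/k)\sqrt{\bar\kappa})$ | dense | $T^*$ |
| Algorithm 2 | $O((d_1/k)\sqrt{\bar\kappa})$ | compressed | optimal codebook, or $T^*$ if $r\ge k$ |

We add three notes on these statements.

First, the benchmark $Z$ may minimize the loss itself. It is then at least as good as training $T^*$ in full and clustering it afterwards. If $r\ge|B_b|$ for all $b$, we can take $Z=T^*$, and the bounds also hold for the last iterate.

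Second, an iteration in Corollary 3.2 computes at most $k$ rows of the gradient, refits $O(k)$ private rows, and evaluates the loss. Its $O(\kappa_b)$ K-means calls each involve at most $k$ points and do not touch the data. As in [1], refitting uses a Gram matrix of order $O(k)$.

Third, we do not claim that this layout can be computed in small memory. Theorem 3.1 needs only a lower bound on $\sigma_{d_1}$ and upper bounds on the $\kappa_b$. With no private rows, arbitrary blocks of $k$ IDs give $O((d_1/k)\sqrt K\log(1/\varepsilon))$ iterations. A single block gives $O(\sqrt K\log(1/\varepsilon))$ iterations and only $O(Kr)$ codewords. In that case the rows passed to K-means must be generated on demand, as they are in [1].

## 4 Implementation Details

### 4.1 The Encoder

If $V$ is the projection of $U$ onto a convex set, then $\|V-U\|^2+\|V-Z\|^2\le\|Z-U\|^2$ for all $Z$ in the set. Accelerated methods rely on this inequality, and K-means violates it. We ask for a relaxed form.

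A mixture with mean $V$ and variance $\nu$ is *$(\zeta,\beta,\delta)$-good for $U$* if every $r$-table $Z$ satisfies

$$\|V-U\|^2+\beta\nu+(1-\zeta)\|V-Z\|^2\le(1+\delta)\|Z-U\|^2. \tag{3}$$

Lemma B.2 shows that the following routine returns a $(\zeta,\zeta/6,0)$-good mixture.

> **Algorithm 3: $\mathrm{Encode}(U,\zeta)$.**
> Put $\lambda=\zeta/3$, $q=\lceil72/\zeta^2\rceil$ and $\pi=[0]$. For $j=1,\dots,q$:
>
> 1. Let $V$ be the mean of $\pi$, and let $\eta=2/(j+1)$.
> 2. Set $Z'=\mathrm{kmeans}\big(V+(U-V)/(\eta+\lambda(1-\eta))\big)$.
> 3. Set $\pi\leftarrow(1-\eta)\pi+\eta[Z']$.
>
> Return $\pi$.

### 4.2 Without Exact K-means

Exact K-means is NP-hard. In Appendix D we replace it by a greedy choice of codewords.

**Theorem 4.1.** *Let $0<\varepsilon\le1$. With a different encoder and larger $s_b$, Algorithm 2 satisfies*

$$\mathbb E\,\mathcal E(\hat T_i)\le\tfrac32(1-\theta/3)^i\|XT^*\|^2+(1+\varepsilon)\,\mathcal E(Z)$$

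*for every layout and every $Z$ as in Theorem 3.1. Each block stores $\mathrm{poly}(K/\varepsilon)\log(2d_1)$ tables, each with $O(r\log(2d_1K/\varepsilon))$ codewords. Each iteration takes time polynomial in $n,d_1,d_2,r,K$ and $1/\varepsilon$.*

## 5 Conclusion

For least squares, a table can stay compressed throughout training, match the loss of the optimal codebook, and converge at the rate of accelerated dense solvers.

The price is that our table is larger than the benchmark by a factor proportional to a condition number. The memory saving therefore requires $\bar\kappa$ to be moderate. Proposition A.2 shows that this factor is necessary for general nearest-point oracles, and we do not know whether the structure of K-means allows a smaller one. We have not optimized constants or run experiments, and we make no claim about nonlinear recommendation models.

## A What doesn't work

### Keeping Sparse CCE as it is

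Sparse CCE [1, Algorithm 2] starts at $T_0=0$. It clusters the rows of $T_i$ into $k$ groups, with indicator matrix $A$. It then draws a CountSketch $C$, in which each row independently has one random sign in a uniformly random one of $k$ columns. Finally, $T_{i+1}$ minimizes the loss over tables $[A\mid C]M$. We take K-means to be exact and to give equal rows the same label.

**Proposition A.1.** *Let $X=I_d$, $d_2=1$ and $k=2$, and let $Y\in\{-1,1\}^d$ have sum zero. Then a $2$-table has loss zero. Yet with probability at least $1-32i\exp(-2d/10^6)$, Sparse CCE has $L(T_j)\ge\frac34L(0)$ for all $j\le i$.*

*Proof.* Put $\ell=d/10^6$ and consider one iteration. Let $P$ average over the current clusters, and put $u=PY$ and $e=Y-u$. On a cluster of size $N$, the entries of $e$ sum to zero and their squares sum to at most $N$.

The sketch cuts each cluster into four cells, by column and sign. By Hoeffding's inequality, except with probability $32e^{-2\ell}$, every cell $S$ of a cluster of size $N$ satisfies

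$$\big||S|-N/4\big|\le\sqrt{\ell N},\qquad\Big|\sum_{j\in S}e_j\Big|\le\sqrt{\ell N}.$$

Assume this holds in each of the first $i$ iterations. Then

$$C^\top(I-P)C\succeq(d/2-4\sqrt{\ell d}-16\ell)I\succeq(d/4)I,\qquad\|C^\top e\|\le6\sqrt{\ell d}.$$

The next iterate is $T=u+(I-P)Cz$, where $z=(C^\top(I-P)C)^{-1}C^\top e$. Hence $\|T-u\|_\infty\le\tau:=48\sqrt{\ell/d}$ and $\|T\|^2\le\|u\|^2+d\tau^2$.

*The value $\|u\|^2$ grows by at most $128\ell$ per iteration.* The next clusters are unions of cells, so the increase is at most $\sum_S(\sum_{j\in S}e_j)^2/|S|$, summed over nonempty cells. A cluster with $N\ge64\ell$ has cells of size at least $N/8$ and contributes at most $32\ell$. A smaller cluster contributes at most $N<64\ell$.

*If $\|u\|^2>100d\tau^2$, the clusters do not change.* Let their sizes be $N_1,N_2$, and let their means differ by $g$. Then $\|u\|^2=N_1N_2g^2/d$, so $g>20\tau$. The old clustering has K-means cost at most $d\tau^2$ on $T$. A solution with no center within $g/4$ of the mean of cluster $a$ costs at least

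$$N_a(g/4-\tau)^2\ge\|u\|^2/25>d\tau^2.$$

So an optimal solution has one center within $g/4$ of each mean, and its assignments are the old ones.

Initially $u=0$. It follows that always $\|T\|^2\le101d\tau^2+128\ell<d/4$. Since $T$ is an orthogonal projection of $Y$, its loss is $d-\|T\|^2$. ∎

### Averaging fewer tables

Apart from the bound on the initial potential, the proof of Theorem 3.1 uses only that K-means returns a nearest point of a closed set. In that generality, $O(K)$ terms is the right order.

**Proposition A.2.** *For all $s,D\ge1$ there are a least squares loss with $K=32s$ and minimum zero, and a random closed set $\mathcal S\subset\mathbb R^{2s+D}$, with the following property. The set contains a point of loss $4$. For any algorithm making $t$ nearest-point queries to $\mathcal S$, except with probability $te^{-\Omega(D)}$, every linear combination of $s$ answers has loss at least $8$.*

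*Proof.* Let $u=\mathbf 1/(2s)\in\mathbb R^{2s}$ and $L(x,y)=K\|x-u\|^2+\|y\|^2$. Let $\mathcal S$ consist of $\{e_1,\dots,e_{2s}\}\times\mathbb R^D$ and one point $(u,z)$, with $z$ uniform on the sphere of radius $2$.

Averaging over $j$ shows that $\min_j\|x-e_j\|^2<\|x-u\|^2+1$. So a query $(x,y)$ can return $(u,z)$ only if $\|y-z\|<1$. For fixed $y$, this has probability $e^{-\Omega(D)}$. Take a union bound along the run in which $(u,z)$ is absent, breaking ties independently of $z$.

In a combination of $s$ other points, $x$ has at least $s$ zero entries. Its loss is therefore at least $K/(4s)=8$. ∎

## B Proof of the main theorem

We show that a potential decreases in expectation. Two technical lemmas are postponed to Section B.1.

**Removing the private rows.** Minimizing over these rows replaces $X$ and $Y$ by $(I-P_J)X_{J^c}$ and $(I-P_J)Y$. The losses and the matrices $G_b$ are unchanged. The smallest singular value remains at least $1$, because

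$$\|(I-P_J)X_{J^c}u\|=\min_v\|X_{J^c}u+X_Jv\|\ge\|u\|.$$

Also, $\mathcal E(T_0)$ is at most the original $\|XT^*\|^2$. So we may assume $J=\emptyset$ and $X^\top X\succeq I$, and prove the bounds with $\mathcal E(T_0)$ in place of $\|XT^*\|^2$.

We may take $Z$ to have the least loss among the allowed tables, which form a finite union of subspaces. Then $XZ$ is orthogonal to $Y-XZ$, and so

$$\|Z\|^2\le\|XZ\|^2=L(0)-L(Z)\le\mathcal E(T_0). \tag{4}$$

### Proof for Algorithm 1

Let $\omega_b=s_b^{-2}\sum_{\ell<\ell'}\|W_{b,\ell}-W_{b,\ell'}\|^2$ be the variance of the tables in block $b$. Put

$$A=L(T)-L(Z),\qquad D=\sum_b\gamma_b\omega_b,\qquad\Phi=A+D.$$

We drop the subscript $b$ where it is clear. Replacing $W_\ell$ by $Z'$ changes $\Phi$ by at most

$$-\frac2s\langle G_b,Z'-W_\ell\rangle+\frac\kappa{s^2}\|Z'-W_\ell\|^2+\frac\gamma{s^2}\sum_{\ell'\ne\ell}\big(\|Z'-W_{\ell'}\|^2-\|W_\ell-W_{\ell'}\|^2\big).$$

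Since $\kappa+\gamma(s-1)=s$, this equals $\frac1s\|Z'-\gamma T_b-(1-\gamma)W_\ell-G_b\|^2$ plus a constant. The algorithm minimizes it over $r$-tables, so substituting $Z'=Z_b$ gives an upper bound. Summing that bound over $\ell$ gives

$$-2\langle G_b,Z_b-T_b\rangle+\|Z_b-T_b\|^2-(2\gamma-1)\omega.$$

As $X^\top X\succeq I$, the first two terms sum over $b$ to at most $L(Z)-L(T)$. As $\gamma\ge2/3$, we have $2\gamma-1\ge\gamma/2$. Hence the next potential $\Phi^+$ satisfies

$$\mathbb E\Phi^+\le\Phi-(A+D/2)/m.$$

Initially $\Phi=L(0)-L(Z)$, so Lemma B.1 and (4) give the claim. ∎

### Proof for Algorithm 2

For later use we allow any deterministic encoder whose output on block $b$ is $(\zeta_b,3\gamma_b\zeta_b,\delta)$-good, where now $0<\gamma_b\le1/18$ and $s_b\ge2\kappa_b/\gamma_b$. By Lemma B.2, Algorithm 2 is the case $\gamma_b=1/18$ and $\delta=0$.

Translate all tables so that $Z$ is the origin. The formulas for $T_b$ and $U_b$ keep their form, because their coefficients on tables sum to one. In these coordinates let

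$$h(T)=L(T)-L(Z)-\|T\|^2.$$

This is a convex quadratic with $h(0)=0$. On matrices supported in block $b$, its quadratic part is at most $(\kappa_b-1)\|\cdot\|^2$.

Let $\omega_b$ be the variance of the $W_{b,\ell}$, and let $\nu_b$ be the variance of $\pi_b$. Dropping the subscript $b$ inside sums, define $\Phi=A+D$ by

$$A=h(T)+\sum_b\big[(1-\alpha)\|W\|^2+\alpha\|V\|^2\big]=L(T)-L(Z)+\sum_b\alpha(1-\alpha)\|W-V\|^2,$$

$$D=\sum_b\big[(1-\alpha)\gamma\omega+\tfrac32\alpha\gamma\nu+\alpha(c+\tfrac12)\|V\|^2\big].$$

Equivalently, $\Phi=h(T)+\sum_b[(1-\alpha)S+\alpha R]$, where

$$S=\|W\|^2+\gamma\omega,\qquad R=(c+\tfrac32)\|V\|^2+\tfrac32\gamma\nu.$$

We will use $\theta\le\alpha\le\frac12$, $\;c=\alpha\kappa$ and $\frac14\le\alpha(c+\frac12)\le\frac12$.

*The encoding step.* Condition on $T'$ and put $g=\nabla h(T')$, so that $g_b=-2(G_b(T')+T'_b)$. For every matrix $u$ on block $b$,

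$$(c+1)\big(\|u-U\|^2-\|U\|^2\big)=\langle g_b,u\rangle+c\|u-V\|^2-c\|V\|^2+\|u\|^2.$$

Let $V^+$ and $R^+$ be the new values if block $b$ is picked. Multiplying (3) by $c+1$, and using $(c+1)\zeta=\frac12$, gives

$$\langle g_b,V^+\rangle+c\|V^+-V\|^2+R^+\le c\|V\|^2+\delta(c+1)\|U\|^2.$$

The table moves by $\alpha(V^+-V)$ on block $b$. So the potential changes by at most

$$\alpha\big[\langle g_b,V^+-V\rangle+c\|V^+-V\|^2+R^+-R\big].$$

Block $b$ is picked with probability $\theta/\alpha$. Writing $\Xi=\sum_b(c+1)\|U\|^2$, the expected change is therefore at most

$$-\theta\langle\nabla h(T'),V\rangle-\tfrac32\theta\sum_b\big(\|V\|^2+\gamma\nu\big)+\theta\delta\,\Xi. \tag{5}$$

*The copying step.* Primes denote values after copying. We have $\mathbb EW'=(1-\theta)W+\theta V$, and hence

$$\bar T:=\mathbb ET'=(1-\theta)T+\theta V.$$

The variance of $W'_\ell$ is at most $\mathbb E\|W'_\ell-W_\ell\|^2=\theta(\|W_\ell-V\|^2+\nu)$. By independence and $s\ge2\kappa/\gamma$, the variance $N=\mathbb E\|W'-\mathbb EW'\|^2$ satisfies

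$$\kappa N\le\tfrac12\theta\gamma\big(\omega+\nu+\|W-V\|^2\big). \tag{6}$$

By convexity and $h(0)=0$,

$$h(\bar T)-\theta\langle\nabla h(\bar T),V\rangle\le h(\bar T-\theta V)=h((1-\theta)T)\le(1-\theta)h(T).$$

The gradient of $h$ is affine, and the fluctuations of different blocks are independent. Thus

$$\mathbb E\big[h(T')-\theta\langle\nabla h(T'),V\rangle\big]\le(1-\theta)h(T)+\sum_b(1-\alpha)(\kappa-1)N. \tag{7}$$

Writing $S=(1-\gamma)\|W\|^2+\frac\gamma s\sum_\ell\|W_\ell\|^2$, we also get

$$\mathbb ES'\le(1-\theta)S+\theta\big(\|V\|^2+\gamma\nu\big)-(1-\gamma)\theta(1-\theta)\|W-V\|^2+N. \tag{8}$$

*Combining the steps.* Add (5), (7) and the sum over blocks of $1-\alpha$ times (8). The noise terms total $\sum_b(1-\alpha)\kappa N$, which we bound by (6). The resulting coefficient of $\|W-V\|^2$ is nonpositive, since $\gamma/2\le(1-\gamma)(1-\theta)$. What remains is

$$\begin{aligned}
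\frac{\mathbb E\Phi^+-\Phi}\theta
&\le-h(T)+\sum_b\Big[(1-\alpha)\big(-\|W\|^2-\tfrac12\gamma\omega+\|V\|^2+\tfrac32\gamma\nu\big)-\tfrac32\big(\|V\|^2+\gamma\nu\big)\Big]+\delta\,\mathbb E\Xi\\
&=-A-\sum_b\Big[\tfrac12(1-\alpha)\gamma\omega+\tfrac32\alpha\gamma\nu+\tfrac12\|V\|^2\Big]+\delta\,\mathbb E\Xi\\
&\le-A-D/2+\delta\,\mathbb E\Xi.
\end{aligned}$$

Initially, in the original coordinates, $A=L(0)-L(Z)$ and $D\le\frac12\|Z\|^2$. So $0\le\Phi_0\le\frac32\mathcal E(T_0)$ by (4). With $\delta=0$, Lemma B.1 gives the stated bound.

Finally, block $b$ holds $s_b+\lceil72/\zeta_b^2\rceil=O(\kappa_b)$ tables. ∎

### B.1 Technical lemmas

The term $A$ can be negative, since an average of $r$-tables can beat $Z$. This is why the algorithms return their best iterate.

**Lemma B.1.** *Let $e\ge0$, $0<\theta\le1$ and $0\le\eta\le1/6$. Suppose $\Phi_j=A_j+D_j$, where $A_j\ge\mathcal E(T_j)-e$, $D_j\ge0$, and $\Phi_0\ge0$ is deterministic. If*

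$$\mathbb E\Phi_{j+1}\le\mathbb E\big[\Phi_j-\theta(A_j+D_j/2)+\theta\eta(\Phi_j+2e)\big]$$

*for all $j$, then*

$$\mathbb E\,\mathcal E(\hat T_i)\le\big(1-\theta(\tfrac12-\eta)\big)^i\Phi_0+(1+6\eta)e.$$

*Proof.* If $\mathbb EA_j<0$ for some $j\le i$, then $\mathbb E\mathcal E(\hat T_i)\le\mathbb E\mathcal E(T_j)<e$. Otherwise, for all $j<i$,

$$\mathbb E\Phi_{j+1}\le\big(1-\theta(\tfrac12-\eta)\big)\mathbb E\Phi_j+2\theta\eta e.$$

Iterate this, and use $2\eta/(\frac12-\eta)\le6\eta$ and $\mathcal E(T_i)\le\Phi_i+e$. ∎

Above we used $e=\mathcal E(Z)$ and $\eta=0$. When $Z=T^*$ the first case cannot occur, so the bound holds for the last iterate.

**Lemma B.2.** *For $0<\zeta\le1$, Algorithm 3 returns a $(\zeta,\zeta/6,0)$-good mixture for $U$.*

*Proof.* For a mixture $\pi$ with mean $V$ and variance $\nu$, put

$$Q(\pi)=\|V-U\|^2+\lambda\nu=(1-\lambda)\|V-U\|^2+\lambda\,\mathbb E_{Z\sim\pi}\|Z-U\|^2.$$

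The second form shows that $Q$ is convex in $\pi$. Let $\pi_j$ be the mixture after step $j$, and put $\tau=4/(q+1)\le\zeta^2/18$. Following [13], we first show that every mixture $\mu$ of $r$-tables satisfies

$$Q(\pi_q)\le Q(\mu)+\tau\operatorname{Var}(\mu). \tag{9}$$

Expanding the squares gives

$$Q\big((1-\eta)\pi+\eta[Z']\big)=Q(\pi)-\eta\Big(2\langle U-V,Z'-V\rangle-\big(\eta+\lambda(1-\eta)\big)\|Z'-V\|^2+\lambda\nu\Big). \tag{10}$$

Algorithm 3 chooses the $r$-table $Z'$ that minimizes (10). Comparing with a random $Z'\sim\mu$, we obtain

$$\begin{aligned}
Q(\pi_j)&\le Q\big((1-\eta)\pi_{j-1}+\eta\mu\big)+(1-\lambda)\eta^2\operatorname{Var}(\mu)\\
&\le(1-\eta)Q(\pi_{j-1})+\eta Q(\mu)+\eta^2\operatorname{Var}(\mu).
\end{aligned}$$

With $\Delta_j=Q(\pi_j)-Q(\mu)$, this gives $j(j+1)\Delta_j\le(j-1)j\Delta_{j-1}+4\operatorname{Var}(\mu)$. Summing over $j$ proves (9).

The run does not depend on $\mu$, so we may choose $\mu$ in terms of the output. Let $V$ and $\nu$ now be the mean and variance of $\pi_q$. Fix an $r$-table $Z$, and take $\mu=(1-t)\pi_q+t[Z]$ with $t=\zeta/3$. Then

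$$Q(\mu)=(1-t)Q(\pi_q)+t\|Z-U\|^2-(1-\lambda)t(1-t)\|V-Z\|^2,$$

$$\operatorname{Var}(\mu)\le\nu+t(1-t)\|V-Z\|^2.$$

Substituting in (9) and dividing by $t$ gives

$$\|V-U\|^2+(\lambda-\tau/t)\nu+(1-\lambda-\tau)(1-t)\|V-Z\|^2\le\|Z-U\|^2.$$

Here $\lambda-\tau/t\ge\zeta/6$ and $(1-\lambda-\tau)(1-t)\ge1-\zeta$. ∎

## C How to choose the blocks

We use the following result of Cohen, Nelson and Woodruff [18, Section 4]. For any matrix $A$, any $k\ge1$ and any $0<\epsilon<1/2$, one can find in deterministic polynomial time a diagonal matrix $\Pi$ with $O(k/\epsilon^2)$ nonzeros such that

$$\|A^\top\Pi^2A-A^\top A\|_2\le\epsilon\big(\|A\|_2^2+\|A\|^2/k\big).$$

*Proof of Corollary 3.2.* Write $d=d_1$ and $\Lambda=d\bar\kappa/k$.

*The private set.* The matrix $A=X^\top(XX^\top+\Lambda I)^{-1/2}$ has $\|A\|_2\le1$ and

$$\|A\|^2=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\Lambda}\le2k.$$

Apply the result above with $\epsilon=1/6$, and let $J$ be the support of $\Pi$. Then

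$$XX^\top\preceq X\Pi^2X^\top+\tfrac12(XX^\top+\Lambda I).$$

Multiplying by $I-P_J$ on both sides shows that $\tilde X=(I-P_J)X$ has $\|\tilde X\|_2^2\le\Lambda$. Its $j$th singular value is also at most $\sigma_j$. Hence $\|\tilde X\|^2\le k\Lambda+d\bar\kappa=2d\bar\kappa$. If $J$ contains every ID, then $T_0=T^*$ and we are done.

*The blocks.* Let $a_1\ge\dots\ge a_d$ be the squared column norms of $\tilde X$, and put

$$f(t)=a_{\lceil t/2\rceil}+\bar\kappa\sqrt{d/t}.$$

This function is nonincreasing, and $tf(t)\le5d\bar\kappa=5k\Lambda$.

Suppose $t>k$ columns outside $J$ are still unassigned. The $\lceil t/2\rceil$ shortest of them have squared norm at most $f(t)$. Use Lemma C.1 below to select from these a block of size

$$w=\lceil tf(t)/(20\Lambda)\rceil\le\lceil k/4\rceil.$$

If $w=1$, then $\kappa_b\le f(t)$. Otherwise $w\le tf(t)/(10\Lambda)$, and the lemma gives $\kappa_b\le4f(t)+8\Lambda w/t$. In both cases

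$$\kappa_b\le5f(t),\qquad\frac{\sqrt{\kappa_b}}w\le\frac{45\sqrt{\bar\kappa}}k\Big(\frac dt\Big)^{3/4},\qquad\frac{\kappa_b}w\le\frac{100\Lambda}{\max(t,k)}.$$

Each right side is nonincreasing in $t$. We can therefore charge the block to the $w$ integers in $(t-w,t]$, and no integer is charged twice. When at most $k$ columns remain, they form one last block with $\kappa_b\le\Lambda$. Summing the charges over $1,\dots,d$ and adding the last block gives

$$\sum_b|B_b|\kappa_b\le31d\bar\kappa,\qquad\sum_b\sqrt{\kappa_b}\le181\,\frac dk\sqrt{\bar\kappa},\qquad\sum_b\kappa_b=O\Big(\Lambda\log\frac{2d}k\Big).$$

By Theorem 3.1, these three sums give the stated bounds on the pointers, the rate and the codewords. ∎

The remaining lemma is a form of Kashin–Tzafriri column selection. Its proof is the barrier method of [19], as used in [20].

**Lemma C.1.** *Let $x_1,\dots,x_M$ be nonzero vectors with $\|x_j\|^2\le a$ and $\sum_jx_jx_j^\top\preceq\Lambda I$. For $w\le\lceil M/2\rceil$, one can find in polynomial time a set $B$ of $w$ indices with*

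$$\sum_{j\in B}x_jx_j^\top\preceq(4a+4\Lambda w/M)\,I.$$

*Proof.* Put $\Sigma=\frac1M\sum_jx_jx_j^\top$ and $\Delta=4\Lambda/M$. Let $S$ be the sum of the selected outer products. Starting from $S=0$ and $u=4a$, we maintain

$$S\prec uI,\qquad\operatorname{tr}\big(\Sigma(uI-S)^{-1}\big)\le1/4.$$

Let $N=((u+\Delta)I-S)^{-1}$, so that $(uI-S)^{-1}\succeq N+\Delta N^2$. The nonnegative quantity

$$x^\top Nx+\frac{x^\top N\Sigma Nx}{\Delta\operatorname{tr}(\Sigma N^2)}$$

has average at most $1/4+\|\Sigma\|_2/\Delta\le1/2$ over the $M$ vectors. More than half of them are unselected, so it is less than $1$ for some unselected $x$.

Select this $x$ and increase $u$ by $\Delta$. Since $x^\top Nx<1$, the first condition is preserved. By the Sherman–Morrison formula, the new trace is

$$\operatorname{tr}(\Sigma N)+\frac{x^\top N\Sigma Nx}{1-x^\top Nx}\le\operatorname{tr}(\Sigma N)+\Delta\operatorname{tr}(\Sigma N^2)\le1/4.$$

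After $w$ steps, $u=4a+w\Delta$. ∎

## D Encoding in polynomial time

*Proof of Theorem 4.1.* Put $\delta=\varepsilon/(156K^2)$ and use the encoder of Lemma D.1 below. The proof in Appendix B applies with $\gamma_b=\delta\zeta_b/72$ and $s_b=\lceil2\kappa_b/\gamma_b\rceil$. It remains to bound $\mathbb E\Xi$.

Keep the origin at $Z$, and put $e=\mathcal E(Z)$ and

$$\Psi=\Phi+e=\mathcal E(T)+\sum_b\alpha(1-\alpha)\|W-V\|^2+D.$$

All terms of $\Psi$ are nonnegative, and $\sum_b\|V\|^2\le4\Psi$. By (6) and $\theta\le\alpha\le\frac12$,

$$\mathbb E\|T'-T\|^2\le\sum_b(1-\alpha)\big(\theta^2\|W-V\|^2+N\big)\le\Psi.$$

Hence $\mathbb E\mathcal E(T')\le2\Psi+2K\Psi\le4K\Psi$. We also have $\|T'\|^2\le2\mathcal E(T')+2e$ and $\sum_b\|G_b(T')\|^2\le K\mathcal E(T')$. By convexity of the squared norm,

$$\mathbb E\Xi\le\sum_b\big(c\|V\|^2+\mathbb E\|T'_b+G_b(T')\|^2\big)\le2\sqrt K\,\Psi+24K^2\Psi+4e\le26K^2(\Phi+2e).$$

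Lemma B.1 with $\eta=26K^2\delta=\varepsilon/6$ finishes the proof. ∎

**Lemma D.1.** *Let $U$ have $M$ rows, let $0<\zeta,\delta\le1$, and put $\beta=\delta\zeta^2/24$. A $(\zeta,\beta,\delta)$-good mixture for $U$ can be computed deterministically in time polynomial in the size of $U$, $r$ and $1/\beta$. It has $O((\beta\delta)^{-1}\log(2M/\delta))$ tables, each with $O(r\log(M/(\beta\delta)))$ codewords.*

*Proof.* We use three classical tools: farthest-first traversal [21], sampled centers [22] and greedy selection [23].

Farthest-first traversal with $r$ centers has K-means cost at most $2M$ times the optimum. Indeed, if its final radius is $\Delta>0$, then its cost is at most $M\Delta^2$. There are also $r+1$ rows at mutual distance at least $\Delta$, so the optimum is at least $\Delta^2/2$.

Start with the point mass at the farthest-first clustering of $U$. For the current mixture, with mean $V$ and variance $\nu$, put

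$$Q=\|V-U\|^2+\beta\nu,\qquad\Gamma(Z')=2\langle U-V,Z'-V\rangle-2\beta\|Z'-V\|^2+\beta\nu.$$

By (10) with $\lambda=\eta=\beta$, mixing in $Z'$ with weight $\beta$ lowers $Q$ by at least $\beta\Gamma(Z')$. We show that whenever the mixture is not good, we can find $Z'$ with $\Gamma(Z')\ge\delta Q/8$.

*A suitable table exists among few candidates.* Suppose the $r$-table $Z$ violates (3). Put $R=V+(U-V)/\zeta$ and

$$g=Q+(1-\zeta)\|V-Z\|^2-\|Z-U\|^2=2\langle U-V,Z-V\rangle-\zeta\|Z-V\|^2+\beta\nu.$$

Then $\|Z-U\|^2<g/\delta$ and $Q\le g+\|Z-U\|^2\le2g/\delta$. Consequently

$$\|R-Z\|^2\le2\|Z-U\|^2+2Q/\zeta^2\le6g/(\delta\zeta^2).$$

Let $\bar Z$ be obtained by averaging the rows of $R$ over each cluster of $Z$, so that $\|R-\bar Z\|\le\|R-Z\|$. As a function of $Z$, the expression $g$ is a constant minus $\zeta\|R-Z\|^2$. Since $2\beta\le\zeta$, it follows that $\Gamma(\bar Z)\ge g$.

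Now give each cluster a uniformly random row of $R$ from that cluster as its codeword. The resulting table $\tilde Z$ has mean $\bar Z$ and variance $\|R-\bar Z\|^2$. Thus

$$\mathbb E\,\Gamma(\tilde Z)\ge g-12\beta g/(\delta\zeta^2)=g/2\ge\delta Q/4.$$

Fix an outcome $\tilde Z$ with $\Gamma(\tilde Z)\ge\delta Q/4$. Its codewords are rows of $R$.

*Greedy selection nearly matches it.* With $R'=V+(U-V)/(2\beta)$, we have

$$\Gamma(Z')=\|U-V\|^2/(2\beta)+\beta\nu-2\beta\|R'-Z'\|^2.$$

So maximizing $\Gamma$ means clustering $R'$, and $\|R'-\tilde Z\|^2\le Q/(4\beta^2)$.

Begin with $r$ farthest-first centers for $R'$, which have cost at most $MQ/(2\beta^2)$. Repeatedly add the row of $R$ that lowers the cost the most. Adding all codewords of $\tilde Z$ would bring the cost to at most $\|R'-\tilde Z\|^2$, and their joint gain is at most the sum of their separate gains. So each addition removes at least a fraction $1/r$ of the excess over $\|R'-\tilde Z\|^2$. After $\lceil r\ln(8M/(\beta\delta))\rceil$ additions, assigning each row of $R'$ to its nearest center gives a table $Z'$ with $\Gamma(Z')\ge\delta Q/8$.

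*The outer loop.* The greedy procedure does not need to know $Z$. Run it, and stop if $\Gamma(Z')<\delta Q/8$, since the mixture must then be good. Otherwise mix in $Z'$ with weight $\beta$, which multiplies $Q$ by at most $1-\beta\delta/8$, and repeat.

Stop in any case after $\lceil\frac8{\beta\delta}\ln(32M/\delta^2)\rceil$ rounds. At that point $\sqrt Q\le\frac\delta4\|Z-U\|$ for every $r$-table $Z$. The left side of (3) is then at most

$$Q+\big(\sqrt Q+\|Z-U\|\big)^2\le(1+\delta)\|Z-U\|^2,$$

so the mixture is good. ∎
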